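# APPROXIMATION LIMITS OF MODEL SPLITTING FOR LOCAL-LOSS-BASED FEDERATED SPLIT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated split learning divides a model between the clients and a server. Han et al. (2021) train the two parts in parallel through local losses, and find the latency-optimal split in closed form when all cuts have the same size and all clients are identical. We determine how far this can be extended to networks that are directed acyclic graphs, and to clients that share one split but have layer-dependent speeds. We give a polynomial-time algorithm for the per-round latency. If the forward pass takes a fraction $\beta\le1/2$ of the training time, its approximation ratio for identical clients is $2-\beta$. With $J$ client types the ratio is at most $1/(1-\Omega_J)$, where $\Omega_J=(1-\Omega_J/J)^J$. This bound is exact at $\beta=0$ and tends to $2.310\ldots$ as $J$ grows. Under the Small-Set Expansion Hypothesis, improving on the algorithm is NP-hard for every $J$ and $\beta$. For networks whose cut size never grows, with arbitrarily many types and $\beta\le1/2$, we obtain the exact approximation threshold assuming only P $\ne$ NP. It equals $2$ at $\beta=0$, whereas the threshold for SplitFed is $e/(e-1)$.

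## 1 INTRODUCTION

Federated learning (FL) (McMahan et al., 2017) trains a shared model on data that stay with the clients. Split learning (SL) (Gupta & Raskar, 2018) and its parallel version SplitFed (Thapa et al., 2020) relieve weak clients by moving the later layers to a server. Han et al. (2021) go further and give the clients a local loss, so that both sides can update at the same time. The latency of a round then contains the *maximum* of a client time and a server time. Their Theorem 1 finds the best fraction of the model to leave on the clients.

However, that theorem describes a split by a single number. A network with parallel branches has exponentially many splits, and they upload different amounts of data. Clients may also differ in which operators they execute quickly, yet they must use one common split because their models and auxiliary networks are averaged. For additive latency and one client type, the best split is a minimum cut (Hu et al., 2019; Li et al., 2025). That reduction does not cover the maximum created by parallel training.

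**Contributions:** We identify the best guarantee that an efficient splitting rule can offer when the latency model of Han et al. is written layer by layer.

- We give a **splitting algorithm for arbitrary networks** that is always within a factor $2.311$ of the optimal latency. We compute its ratio in the cases listed in Table 1.
- We prove a **matching NP-hardness result** for networks whose cut size never grows, with arbitrarily many client types and forward fraction $\beta\le1/2$.
- Under the Small-Set Expansion Hypothesis, we prove that the algorithm is **optimal for every number of client types**. For identical clients and $\beta\le1/2$, dropping only the equal-cut-size assumption of Han et al. already makes every ratio below $2-\beta$ NP-hard.

## 2 BACKGROUNDS AND RELATED WORKS

Consider $K$ participating clients with $|D|$ samples each, sharing a link of rate $R$. The model has $|\mathbf w|$ parameters, of which a fraction $\alpha$ is on the clients. The computing powers are $P_C$ and $P_S$, and the forward pass takes a fraction $\beta$ of the training time.

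**Local-loss-based training:** When every cut has size $q$, Han et al. (2021) obtain the latency

$$\frac{(q|D|+\alpha|\mathbf w|)K}{R}+\frac{\alpha\beta|D||\mathbf w|}{P_C}+\max\Big\{\frac{\alpha|\mathbf w|K}{R}+\frac{\alpha(1-\beta)|D||\mathbf w|}{P_C},\ \frac{(1-\alpha)|D||\mathbf w|K}{P_S}\Big\}\tag{1}$$

and minimize it over $\alpha$.

**Splitting a graph of layers:** Hu et al. (2019) and Li et al. (2025) reduce additive latency to a minimum cut, for inference and SL respectively. Hu et al. also minimize the largest of the device, link and server times, proving NP-hardness and giving a 3-approximation. Ganian et al. (2026) study scheduling in SL with the cuts fixed in advance. We know of no earlier tight approximation threshold for choosing the split of such a graph.

**Threshold rounding:** Our algorithm uses a standard method. Hayrapetyan et al. (2005) apply it to cuts with a size constraint. Its $e/(e-1)$ analysis for additive objectives is familiar from scheduling with rejection (Hoogeveen et al., 2003; see also Li & Cui, 2018). Our contributions are the ratios for parallel training, the dependence on the number of types, and the matching lower bounds.

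**Hardness tools:** Our NP-hardness proof uses biased long codes, as in Dinur & Safra (2005). The gap in Lemma 2 is close to that of Guruswami & Lee (2015) for rainbow-colorable hypergraphs; we give a short direct proof of the weighted form we need. Our second reduction starts from Raghavendra et al. (2012). Ghoshal & Lee (2023) use the same hypothesis to turn relaxation gaps into hardness for globally constrained satisfaction problems.

## 3 PROPOSED ALGORITHM

### 3.1 Latency Functions

**Splits:** A network is a directed acyclic graph $(V,E)$ of layers with one sink, the output layer. Its sources read the raw data. A *split* is a set $X\subset V$ of client-side layers that contains all sources, excludes the sink, and contains all predecessors of its members.

**Costs:** There are at most $J$ client types. Layer $v$ has an activation upload time $\tilde q_v$, a one-way parameter transfer time $m_v$, a server training time $s_v$, and a training time $t_{j,v}$ on type $j$. These are arbitrary nonnegative rationals. For a layer with $p_v$ parameters and output size $q_v$, the model of Han et al. is the special case

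$$\tilde q_v=\frac{q_v|D|K}{R},\qquad m_v=\frac{p_vK}{R},\qquad s_v=\frac{p_v|D|K}{P_S},\qquad t_{j,v}=\frac{p_v|D|}{P_C}.\tag{2}$$

Let $Q(X)$ be the sum of $\tilde q_v$ over the layers of $X$ that have a successor outside $X$. Put

$$M(X)=\sum_{v\in X}m_v,\quad S(X)=\sum_{v\notin X}s_v,\quad C_j(X)=\sum_{v\in X}t_{j,v},\quad C=\max_jC_j.$$

As in (1), the auxiliary network is neglected and the server starts once all activations have arrived. For a fixed rational $\beta\in[0,1]$, the latencies of local-loss-based training and of SplitFed are

$$T=Q+M+\beta C+\max\{M+(1-\beta)C,\ S\},\qquad T^{\rm SF}=2Q+2M+C+S.\tag{3}$$

Under (2) with equal cut sizes, $T$ is exactly (1). A network is *contracting* if $Q(X')\le Q(X)$ for all splits $X\subseteq X'$. Equal cut sizes are a special case.

### 3.2 Algorithm Description

**Step 1 (Relaxation):** A *fractional split* is a vector $x\in[0,1]^V$ that equals $1$ on the sources, equals $0$ on the sink, and has $x_u\ge x_v$ for all $(u,v)\in E$. Extend $M$, $S$ and $C_j$ affinely from indicator vectors, and set

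$$Q(x)=\sum_{u\ne\text{sink}}\tilde q_u\max_{(u,v)\in E}(x_u-x_v).$$

Define $T(x)$ by (3) and minimize it. This is a linear program of polynomial size.

**Step 2 (Thresholding):** Form the splits $X_\theta=\{v:x_v\ge\theta\}$ for $\theta\in(0,1]$. At most $|V|$ of them are distinct.

**Step 3 (Selection):** Return the one with the smallest latency.

For SplitFed, we use $T^{\rm SF}$ in place of $T$.

### 3.3 Analysis: Approximation Ratios

Let $\rho_J(\beta)$ be the supremum of $\min_\theta T(X_\theta)/T(x)$ over all instances with at most $J$ types and all fractional splits with $T(x)>0$. Let $\rho_\infty=\sup_J\rho_J$. Define $\rho_{\rm con}$ in the same way for contracting networks with any number of types, and $\rho_J^{\rm SF}$ for SplitFed.

The value of the linear program is at most the optimal latency. Hence the algorithm achieves each of these ratios on the corresponding class. The following theorem evaluates them; all proofs are in the Appendix.

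**Theorem 1** *Let $\Omega_J\in(0,1)$ solve $\Omega_J=(1-\Omega_J/J)^J$.*

*(a) For every $\beta\in[0,1]$, we have $\rho_J(\beta)\le\rho_J(0)=1/(1-\Omega_J)$.*

*(b) For $\beta\le1/2$, we have $\rho_1(\beta)=2-\beta$ and*

$$\frac1{\rho_\infty(\beta)}=\inf\Big\{z-h\ln\frac zh\ :\ 0<h\le z\le1,\ \ 1-z+\beta h(1+\ln z)\le h\Big\}.\tag{4}$$

*(c) For $\beta\le1/2$, let $z_\beta$ be the unique root of $\beta z(1+\ln z)=2z-1$ in $[1/2,1]$. Then*

$$\rho_{\rm con}(\beta)=\frac1{1-z_\beta\, e^{1/z_\beta-2}}.$$

*(d) For SplitFed, $\rho_J^{\rm SF}=1/(1-(1-1/J)^J)<e/(e-1)$.*

The bound in (a) is $2$ for one type and $1+2/\sqrt3$ for two. It tends to $1/(1-\Omega)$, where $\Omega=0.5671\ldots$ solves $\Omega=e^{-\Omega}$. Table 1 includes $\beta=0.2$, the value used by Han et al.

Table 1: Approximation ratios, with decimals rounded.

| Network | Types | Local loss, $\beta=0$ | Local loss, $\beta=0.2$ | SplitFed | Lower bound |
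|---|---|---|---|---|---|
| Any | 1 | 2 | 1.8 | 1 (known) | Theorem 3 |
| Any | $J$ | $\frac1{1-\Omega_J}$ | $\rho_J(0.2)$ | $\frac1{1-(1-1/J)^J}$ | Theorem 3 |
| Any | Unbounded | 2.31 | 2.21 | 1.58 | Theorem 3 |
| Contracting | Unbounded | 2 | 1.94 | 1.58 | Theorem 2 |

## 4 HARDNESS ANALYSIS

We now show that these ratios are limits on all efficient splitting rules. The first result holds for very shallow networks.

**Theorem 2** *Fix a rational $\beta\in[0,1/2]$ and $\epsilon>0$, and let the number of types be part of the input. It is NP-hard to approximate $\min_XT(X)$ within $\rho_{\rm con}(\beta)-\epsilon$, and NP-hard to approximate $\min_XT^{\rm SF}(X)$ within $e/(e-1)-\epsilon$. Both statements hold for contracting networks made of parallel two-layer branches that feed the output layer.*

For the remaining cases we use the hypothesis of Raghavendra & Steurer (2010). The *expansion* of a vertex set is the probability that a random edge from a random vertex of the set leaves it.

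**Assumption 1 (Small-Set Expansion Hypothesis)** *For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases for a regular graph: some set containing a fraction $\delta$ of the vertices has expansion at most $\eta$; or every such set has expansion at least $1-\eta$.*

**Theorem 3** *Suppose Assumption 1 holds. Fix $J\ge1$, a rational $\beta\in[0,1]$ and $\epsilon>0$. It is NP-hard to approximate $\min_XT(X)$ within $\rho_J(\beta)-\epsilon$ on instances with at most $J$ types. For $J\ge2$, the same holds for SplitFed with $\rho_J^{\rm SF}-\epsilon$. For $J=1$ and $\beta\le1/2$, the factor $2-\beta-\epsilon$ is hard even when all costs have the form (2).*

**Comparison with SplitFed:** The instances in the last statement have optimal SplitFed latency exactly $1$, after scaling. Their optimal local-loss latency is either at most about $1/(2-\beta)$ or close to $1$. Under Assumption 1, it is therefore NP-hard to tell whether local losses speed up a round by almost $2-\beta$ or by almost nothing.

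**Pipelined inference:** Under the same assumption, our proof shows that the factor $3$ of Hu et al. (2019) is optimal for the objective $\max\{Q,C,S\}$. See the end of Appendix C.

**Scope:** These are worst-case statements about one round, and they do not model the effect of the split on accuracy. The hard networks have many branches; on a chain, all splits can be enumerated. For $1<J<\infty$ and $\beta>0$, Theorem 3 establishes optimality of the algorithm, but we give no closed form for its ratio.

## 5 CONCLUSION

We studied how far latency-optimal splitting for local-loss-based training extends beyond equal cuts and identical clients. One linear program gives a constant approximation on every network. Assuming P $\ne$ NP, its ratio is optimal on contracting networks with arbitrarily many types and $\beta\le1/2$. If the Small-Set Expansion Hypothesis also holds, it is optimal on general networks for every number of types.

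## A PROOF OF THEOREM 1

### A.1 A covering inequality

A *staircase* is a finite union of rectangles $[0,a]\times[0,b]$ in the unit square. The dependence on $J$ comes from the following lemma. For $J=2$ it also follows from the inequality of Harris (1960).

**Lemma 1** *The union of $J$ staircases, each of area at most $h$, has area at most $r^J+J(1-r)h$ for every $r\in[0,1]$.*

*Proof.* For $h\ge1$ the bound is at least $1$, by Bernoulli's inequality. The cases $h=0$ and $J=1$ are immediate. So let $J\ge2$ and $0<h<1$. The AM–GM inequality gives $Jrh\le r^J+(J-1)h^{J/(J-1)}$. It therefore suffices to bound the area by

$$Jh-(J-1)h^{J/(J-1)}.\tag{5}$$

We first simplify the shapes. List the outer corners of a staircase as $(a_i,b_i)$, with widths $a_i$ strictly increasing and heights $b_i$ strictly decreasing. Suppose two widths are below $1$. Vary them along the line that preserves the area of this staircase, subject to $0\le a_1\le a_2\le\cdots\le1$.

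Along this segment, each horizontal section of the union has length equal to the maximum of a constant and an affine function. The area of the union is thus convex, and moving to one of the endpoints does not decrease it. At that endpoint, a corner disappears or a width becomes $1$. The same move applies to two heights below $1$.

Each move reduces the number of corner coordinates below $1$, so the process stops. Every nonempty staircase is then a rectangle or an *L-shape* with corners $(a,1)$ and $(1,b)$.

If there are two or more L-shapes, replace two of them by the widest vertical arm and the tallest horizontal arm, and replace the others by empty sets. This preserves the union. Hence we may assume there is at most one L-shape. Enlarge every set to area exactly $h$, treating empty sets as rectangles.

Write the rectangles as $[0,a_i]\times[0,h/a_i]$ with $h\le a_1\le\dots\le a_n\le1$. Their union has area

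$$nh-h\sum_{i=2}^n a_{i-1}/a_i.$$

**Case 1:** $n=J$. The $J-1$ ratios have product $a_1/a_J\ge h$, so AM–GM gives (5).

**Case 2:** $n=J-1$. The L-shape satisfies $(1-a)(1-b)=1-h$, so $a,b\le h$. Consider the box $[0,w]\times[0,v]$ with $w=a_n$ and $v=h/a_1$. The part of the L-shape inside this box is covered by the first and last rectangles. Its area is

$$wv-(w-a)(v-b)\ge wv-wv(1-a)(1-b)=h^2a_n/a_1.$$

The whole union therefore has area at most

$$Jh-h\Big(\sum_{i=2}^n\frac{a_{i-1}}{a_i}+\frac{ha_n}{a_1}\Big).$$

The $J-1$ terms in parentheses have product $h$, and AM–GM again gives (5). ∎

### A.2 Upper bounds

Fix a fractional split $x$. A subscript $\theta$ denotes a value at $X_\theta$, and a symbol without it denotes the value at $x$. Each of $Q,M,S,C_j$ is the integral of its threshold values over $(0,1]$. For $Q$, this holds because layer $u$ uploads exactly when $\min_{(u,v)\in E}x_v<\theta\le x_u$.

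We may assume $\min_\theta T_\theta>0$, and scale so that it equals $1$. Put $H=2M+C$ and $F=M+\beta C$, and write $h=H(x)$. Then

$$T=Q+\max\{H,F+S\}\le Q+H+S,$$

and the same holds at each $X_\theta$. The indicator of $X_\theta$ is at most $x/\theta$, so

$$H_\theta\le h/\theta,\qquad F_\theta\le F/\theta.\tag{6}$$

The difference $H_\theta-F_\theta$ is nonincreasing in $\theta$, and $S_\theta$ is nondecreasing. Hence there is $y\in[0,1]$ such that

$$Q_\theta+H_\theta\ge1\quad(\theta\le y),\qquad Q_\theta+F_\theta+S_\theta\ge1\quad(\theta>y).\tag{7}$$

For $z\in(0,1]$, consider the region under $\min\{1,2M_\theta+C_{j,\theta}\}$ on $(0,z]$. Rescaled to unit width, it is a staircase of area at most $h/z$. Lemma 1 gives

$$\int_0^z\min\{1,H_\theta\}\,d\theta\le r^Jz+J(1-r)h.\tag{8}$$

**Part (a):** Let $\omega=\Omega_J$. Bernoulli's inequality gives $\omega\ge1/2$. By (6), $\int_{1/e}^1F_\theta\,d\theta\le F$. If $y\le1/e$, then (7) yields

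$$T\ge Q+F+S\ge1-1/e\ge1-\omega.$$

Otherwise apply (8) with $z=y$ and $r=1-\omega/J$, so that $r^J=J(1-r)=\omega$. The two parts of (7) give

$$\int_0^yQ_\theta\,d\theta+\omega h\ge(1-\omega)y,\qquad\int_y^1Q_\theta\,d\theta+(1-\omega)(F+S)\ge(1-\omega)(1-y).$$

Adding them shows that $T\ge Q+\omega h+(1-\omega)(F+S)\ge1-\omega$.

**Part (d):** Scale instead so that $\min_\theta T^{\rm SF}_\theta=1$. Then $2Q_\theta+S_\theta\ge1-\min\{1,H_\theta\}$. Integrate and use (8) with $z=1$ and $r=1-1/J$. This gives $T^{\rm SF}=2Q+S+h\ge1-r^J$.

**Part (b):** From now on $\beta\le1/2$, so $F\ge\beta h$. If $J=1$, then $h=\int_0^1H_\theta\,d\theta$, and

$$1\le Q+h+S\le(1-\beta)(Q+h)+(Q+F+S)\le(2-\beta)T.$$

For general $J$, we have $T\ge1$ if $h=0$ or $h\ge1$. So let $0<h<1$. For $z\in[\max\{h,1/e\},1]$, put

$$I=\int_h^z(1-h/\theta)\,d\theta=z-h-h\ln(z/h).$$

If $y\ge z$, then (6) and (7) give

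$$T\ge Q+h\ge I+h+\int_z^1Q_\theta\,d\theta.\tag{9}$$

If $y<z$, use $Q_\theta+S_\theta\ge1-h/\theta$ on $(h,z]$ and $Q_\theta+S_\theta\ge1-F/\theta$ on $(z,1]$. Since $1+\ln z\ge0$,

$$T\ge Q+S+F\ge I+1-z+F(1+\ln z)\ge I+1-z+\beta h(1+\ln z).\tag{10}$$

Let $z$ be the smallest point of $[h,1]$ that satisfies the last constraint in (4). It exists because $z=1$ qualifies. We have $z\ge1/e$, since otherwise

$$1-1/e<1-z\le h(1-\beta-\beta\ln z)\le z\ln(1/z)\le1/e.$$

If $z=h$, then $T\ge h=I+h$. If $z>h$, the constraint is tight, and both (9) and (10) give $T\ge I+h$. Thus $T$ is at least the infimum in (4).

**Part (c):** The function $1-2z+\beta z(1+\ln z)$ decreases strictly on $[1/2,1]$, from a nonnegative value to a negative one. So $z=z_\beta$ is well defined.

If $h\ge z$, then $T\ge z\ge1-ze^{1/z-2}$, because $e^{1/z-2}\ge1/z-1$. Now let $h<z$. If $y\ge z$, contraction gives $Q_\theta\ge Q_z\ge1-h/z$ for all $\theta\ge z$. Insert this in (9), and insert the equation for $z_\beta$ in (10). Both give

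$$T\ge I+h+(1-z)\Big(1-\frac hz\Big)=1-h\Big(\ln\frac zh+\frac1z-1\Big)\ge1-ze^{1/z-2}.\tag{11}$$

The last step minimizes over $h$. The minimum is attained at $h=ze^{1/z-2}\le z$.

### A.3 Matching chains

Choose rationals $1=\theta_0>\theta_1>\dots>\theta_n=h>\theta_{n+1}=0$. Choose an index $l\in\{1,\dots,n\}$, set $z=\theta_l$, and choose $\sigma\in\{0,1-h/z\}$. Put $c_0=0$, $c_i=h/\theta_i$ for $1\le i\le n$, and

$$(Q_i,S_i)=\begin{cases}(\sigma,\ 1-\sigma-\beta c_i),&i<l,\\(1-c_i,\ 0),&i\ge l.\end{cases}\tag{12}$$

The sequence $S_i$ is nonincreasing, and $Q_n=S_n=0$. If $\sigma=1-h/z$, then $Q_i$ is nonincreasing as well.

Take the chain $0\to1\to\dots\to n\to\text{output}$. Layer $i$ has upload time $Q_i$. For $i\ge1$, it has server time $S_{i-1}-S_i$ and takes time $c_i$ on client type $i$. All other costs are zero.

The split $\{0,\dots,i\}$ has $(Q,C,S)=(Q_i,c_i,S_i)$, so its latency is at least $1$. The fractional split $x_i=\theta_i$ has

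$$C(x)=h,\qquad Q(x)=\sum_{i=0}^n(\theta_i-\theta_{i+1})Q_i=\sum_{i=1}^n(1-\theta_i)(Q_{i-1}-Q_i),\tag{13}$$

and the same two formulas hold for $S(x)$. Below, irrational parameters and $z=1$ are understood as limits.

**Finitely many types:** Take $n=J$, $l=1$, $\sigma=0$ and $\theta_i=zr^{i-1}$. Then $h=zr^{J-1}$, $S(x)=1-z$, and

$$Q(x)+h=z-(J-1)(1-r)h.$$

- For (a), take $\beta=0$, $r=1-\Omega_J/J$, and $z$ such that $z+h=1$. Since $rh=\Omega_Jz$, we get $T(x)=z+h-\Omega_Jh-rh=1-\Omega_J$.
- For (d) with $J\ge2$, take $\beta=1$ in (12) and halve the upload times. The SplitFed latency then equals $Q+C+S$ in the original costs. With $r=1-1/J$ and $z\to1$, its fractional value tends to $1-r^J$. The case $J=1$ is trivial.
- For $\rho_1(\beta)$, take $J=1$ and $h=z=1/(2-\beta)$. Then $T(x)=\max\{h,\beta h+1-h\}=1/(2-\beta)$.

**Arbitrarily many types:** Fix $h$ and $z$, and refine the grid on $[h,1]$. The Riemann sums in (13) give

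$$T(x)\to I+(1-z)\sigma+\max\{h,\ (1-z)(1-\sigma)+\beta h(1+\ln z)\}.\tag{14}$$

For $\sigma=0$ and any pair $(h,z)$ allowed in (4), this limit is $I+h$. This completes (b).

For $\sigma=1-h/z$ the chain is contracting. Take $z=z_\beta$ and $h=ze^{1/z-2}$. Both entries of the maximum equal $h$, and the limit is the right side of (11). This completes (c). ∎

## B PROOF OF THEOREM 2

### B.1 A gap for weighted set systems

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a biregular bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. Left vertices $u$ receive labels in $\Sigma$, and right vertices $v$ receive labels in $\Sigma'$. An edge is satisfied if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish two cases:

- YES: some labeling satisfies every edge.
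- NO: no labeling satisfies more than a fraction $\eta$ of the edges.

**Lemma 2** *For every rational $\delta\in(0,1)$ there is $\eta>0$ with the following property. For any fixed rational $p\in(0,1)$, such a Label Cover instance can be transformed in polynomial time into a finite set $U$, a probability measure $\mu$ on $U$, and a family $\mathcal N$ of probability measures on $U$, such that:*

- *In the YES case, some $Y\subseteq U$ has $\mu(Y)=p$ and $\nu(Y)\le p+\delta$ for all $\nu\in\mathcal N$.*
- *In the NO case, every $Y$ with $\mu(Y)\ge\delta$ has $\nu(Y)=1$ for some $\nu\in\mathcal N$.*

*Proof.* Let $P$ be the product measure on $\{0,1\}^\Sigma$ in which each coordinate has mean $p$. Let $U$ consist of the pairs $(u,b)$, where $u$ is a left vertex and $b\in\{0,1\}^\Sigma$. Under $\mu$, the vertex $u$ is uniform and $b\sim P$ independently.

For nonempty $Z\subseteq\{0,1\}^\Sigma$, define the list

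$$L(Z)=\{a\in\Sigma:P(b_a=1\mid Z)>p+\delta/2\}.$$

Apply Bessel's inequality to the indicator of $Z$ and the orthonormal functions $(b_a-p)/\sqrt{p(1-p)}$. It gives

$$\sum_a\big(P(b_a=1\mid Z)-p\big)^2\le\frac1{4P(Z)},\qquad\text{so}\qquad|L(Z)|\le\frac1{\delta^2P(Z)}.$$

Let $d=\lceil2/\delta\rceil$. A *star* is a right vertex $v$ with neighbors $u_1,\dots,u_d$, repetitions allowed. Consider every star and all nonempty $Z_1,\dots,Z_d$ for which the sets $\pi_{u_iv}(L(Z_i))$ are pairwise disjoint. For each such choice, put in $\mathcal N$ the law of $(u_i,b)$, where $i$ is uniform and $b\sim P(\cdot\mid Z_i)$. The family has polynomial size because $d$ and $\Sigma$ are fixed.

**YES case:** Let $a(u)$ be the left labels of a perfect labeling, and let $Y=\{(u,b):b_{a(u)}=1\}$. Then $\mu(Y)=p$. In a star, all the labels $a(u_i)$ project to the same label, so $a(u_i)\in L(Z_i)$ for at most one $i$. Hence $\nu(Y)\le p+\delta/2+1/d\le p+\delta$.

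**NO case:** Suppose that $\mu(Y)\ge\delta$ and that no $\nu\in\mathcal N$ is supported on $Y$. Let $Y_u$ be the section of $Y$ at $u$, and call $u$ *good* if $P(Y_u)\ge\delta/2$. At least a fraction $\delta/2$ of the left vertices are good. Their lists $L(Y_u)$ have size at most $\ell=2/\delta^3$.

Choose $v$ uniformly and choose its $d$ neighbors independently. By biregularity and Jensen's inequality, all of them are good with probability at least $(\delta/2)^d$. In that event two projected lists intersect, since otherwise $Z_i=Y_{u_i}$ would give a measure supported on $Y$. By symmetry, $u_1$ and $u_2$ are good and have intersecting projected lists with probability at least $(\delta/2)^d/d^2$.

Label each good $u$ by a random element of its list. Independently, let each $v$ choose a random neighbor and project a random element of that neighbor's list. Use arbitrary labels where these rules are undefined. The expected fraction of satisfied edges is at least $(\delta/2)^d/(d\ell)^2$. This is a contradiction once $\eta$ is smaller than that quantity, which does not depend on $p$. ∎

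### B.2 The reduction

Fix a chain from Appendix A.3 with $\sigma=1-h/z$, together with its fractional split $x$. Apply Lemma 2 to one Label Cover instance with $p=\theta_1,\dots,\theta_n$. This gives systems $(U_i,\mu_i,\mathcal N_i)$ on disjoint ground sets.

For each $u\in U_i$, create a branch $u'\to u\to\text{output}$ whose first layer is a source. Set

$$\tilde q_{u'}=(Q_{i-1}-Q_i)\mu_i(u),\qquad s_u=(S_{i-1}-S_i)\mu_i(u).$$

For each $\nu\in\mathcal N_i$, create a client type that takes time $c_i\nu(u)$ on each $u\in U_i$. All other costs are zero.

A split is an arbitrary choice of client-side sets $Y_i\subseteq U_i$. It has

$$Q=\sum_i(1-\mu_i(Y_i))(Q_{i-1}-Q_i),\qquad C=\max_i\max_{\nu\in\mathcal N_i}c_i\nu(Y_i),$$

and $S$ is given by the same formula as $Q$. In particular, the network is contracting.

In the YES case, use the sets from Lemma 2. By (13) they give $Q=Q(x)$, $S=S(x)$ and $C\le h+\delta$. The latency is at most $T(x)+\delta$.

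In the NO case, take any split. Let $i$ be the largest index with $\mu_i(Y_i)\ge\delta$, or $0$ if there is none. Then $C\ge c_i$. The terms with larger indices give $Q\ge(1-\delta)Q_i$ and $S\ge(1-\delta)S_i$. Latency is monotone and homogeneous in these quantities, so it is at least $1-\delta$.

By (14), $T(x)$ can be made arbitrarily close to $1/\rho_{\rm con}(\beta)$. Taking $\delta$ small proves the first claim.

For SplitFed, use the construction with $\beta=1$ and halve the upload times. As $z\to1$ and $h\to1/e$, the limit in (14) tends to $1-1/e$. ∎

## C PROOF OF THEOREM 3

### C.1 The expansion gap

Represent a weighted graph by a symmetric probability distribution $w$ on pairs of vertices. Let $\mu$ be its marginal, and put $\operatorname{cut}(W)=w(W\times W^c)$.

We use the main theorem of Raghavendra et al. (2012). Under Assumption 1, for every positive integer $N$, every sufficiently small $\xi>0$ and every $\gamma>0$, it is NP-hard to distinguish two cases:

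- YES: the vertices can be partitioned into $N$ sets of measure $1/N$, each with cut at most $2\xi/N$.
- NO: every $W$ has $\operatorname{cut}(W)\ge\Pr[Z_1\le t<Z_2]-\gamma$. Here $Z_1,Z_2$ are standard Gaussians with correlation $1-\xi/2$, and $\Pr[Z_1\le t]=\mu(W)$.

In the YES case, every union of parts has cut at most $2\xi$.

For the NO case, fix $\delta\in(0,1/2)$ and suppose $\mu(W)\in[\delta,1-\delta]$. Then $t$ lies in a bounded interval. Write $Z_2=(1-\xi/2)Z_1+\sqrt{\xi-\xi^2/4}\,Z_3$, with $Z_3$ an independent standard Gaussian. For small $\xi$, the events $Z_1\in[t-\sqrt\xi,t]$ and $Z_3\ge3$ together imply $Z_1\le t<Z_2$. Taking $\gamma=\xi$, we obtain a constant $\kappa_\delta>0$ such that, for all small $\xi$,

$$\operatorname{cut}(W)\ge\kappa_\delta\sqrt\xi\qquad\text{whenever }\mu(W)\in[\delta,1-\delta].\tag{15}$$

### C.2 The reduction

Write $\mathbf r=(Q,M,S,C_1,\dots,C_J)$. We use only two properties of the latency. It is a continuous, nondecreasing, positively homogeneous function of $\mathbf r$, and it is at least $Q$. The argument thus covers both functions in (3).

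Fix an instance with at most $J$ types and a rational fractional split $x$ whose ratio is close to the supremum. Scale so that $\min_\theta T(X_\theta)=1$. Let $X^0\subset\dots\subset X^n$ be the distinct threshold sets, and let $\lambda_i$ be the length of the interval of thresholds that give $X^i$. Then

$$\mathbf r(x)=\sum_i\lambda_i\,\mathbf r(X^i).$$

Merge $X^0$ into layer $0$, each $X^i\setminus X^{i-1}$ into layer $i$, and the remaining layers into the output. Add the transfer and training times within each group, and give layer $i$ the upload time $Q(X^i)$. The splits of the resulting chain have exactly the vectors $\mathbf r(X^i)$.

Given a graph from C.1, choose a rational $\Lambda\in[\xi^{-3/4},2\xi^{-3/4}]$ and build the following network.

1. For each vertex $g$, take a copy $(g,0)\to\dots\to(g,n)$ of the chain, with all costs multiplied by $\mu(g)$. All copies feed one output layer, whose cost is unchanged.
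2. Add one further source with no costs.
3. For each edge $\{g,g'\}$ with $g\ne g'$ and each $1\le i\le n$, add a *link layer*. It is fed by the extra source and feeds $(g,i)$ and $(g',i)$. Its upload time is $\Lambda w(g,g')$, and its other costs are zero.

The number of client types is unchanged. A split chooses a last client-side layer $\iota(g)$ in each copy. Let $W_i=\{g:\iota(g)\ge i\}$.

If exactly one successor of a link layer is client-side, the link layer must be client-side and must upload. Otherwise it can be placed with its successors at no cost. So every function $\iota$ is realized by a split, and the cheapest such split has the vector

$$\sum_g\mu(g)\,\mathbf r(X^{\iota(g)}),\quad\text{with }\ \Lambda\sum_{i=1}^n\operatorname{cut}(W_i)\ \text{ added to }Q.\tag{16}$$

**YES case:** Make $\iota$ constant on each of the $N$ parts, so that $|\mu(\iota=i)-\lambda_i|\le1/N$ for all $i$. The added term in (16) is at most $4n\xi^{1/4}$. Choose $N$ large and then $\xi$ small. By continuity, the latency is at most $T(x)+\delta$.

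**NO case:** Suppose some $W_i$ has measure in $[\delta,1-\delta]$. By (15), the added term is at least $\kappa_\delta\xi^{-1/4}$, which exceeds $1$ for small $\xi$.

Otherwise, let $i$ be the largest index with $\mu(W_i)>1-\delta$. Then $\mu(\iota=i)\ge1-2\delta$, so the vector (16) dominates $(1-2\delta)\mathbf r(X^i)$. In both situations the latency is at least $1-2\delta$.

Thus every approximation factor below $(1-2\delta)/(T(x)+\delta)$ is NP-hard. Taking $\delta$ small proves the claims for $\rho_J(\beta)$ and $\rho_J^{\rm SF}$.

### C.3 Two special cases

**The cost model (2):** Start from the $J=1$ chain of A.3. Its only nonzero costs are $t_{1,1}=s_1=1$, and $T(x)=1/(2-\beta)$. Give layer $1$ a small transfer time $m>0$. This raises $T(x)$ by at most $2m$ and lowers no latency.

In the network of C.2, layer $(g,1)$ has $(m_v,t_{1,v},s_v)=\mu(g)(m,1,1)$, and these three costs vanish on all other layers. Up to a common scaling, this is (2) with $p_{(g,1)}$ proportional to $\mu(g)$, $P_S=KP_C$, and $m=KP_C/(R|D|)$. Taking $|D|$ large makes $m$ as small as needed. This completes the proof of Theorem 3. ∎

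Every split of this network has $C+S=1$, and the split consisting of the sources has $Q=M=0$. Its optimal SplitFed latency is therefore exactly $1$, as stated in Section 4.

**The objective $\max\{Q,C,S\}$:** Take the chain $0\to1\to2\to\text{output}$ with $\tilde q_1=s_1=t_{1,2}=1$ and no other costs. Every split has value $1$, while $(x_1,x_2)=(2/3,1/3)$ has value $1/3$. This objective has both properties used in C.2. Under Assumption 1, it is therefore NP-hard to approximate within $3-\epsilon$.
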